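# A Local-Entropy Approach to Best of Both Worlds in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the regret of best-of-both-worlds linear bandit algorithms depends on the size of the action set. For $K$ actions in dimension $d$, the known general bounds for stochastic environments contain a factor $\min\{d,\log K\}$. We show that each action needs to be counted only at the scale of its own gap. Exploration by optimization has $O(d\sqrt{T\log T})$ adversarial regret and $O(\beta^* d\log T)$ stochastic regret, where $\beta^*\le\sup_{\varepsilon>0}\min\{\dim\mathcal A_\varepsilon,\log_2|\mathcal A_\varepsilon|\}/\varepsilon$ and $\mathcal A_\varepsilon$ is the set of $\varepsilon$-optimal actions. The bound has no remainder term and extends to corrupted environments. It improves $O(d^2\log T/\Delta_{\min})$ to $O(d\log d\log T/\Delta_{\min})$ for all matroids and for rankings. For $m$-sets we obtain the optimal order $d\log T/\Delta_{\min}$. The proof rests on a new inequality between covariance and mutual information, derived from the solution of Bourgain's slicing problem. We also replace the factor $\log K$ in the best known bound based on the instance-optimal constant $c^*$ with the logarithm of the degree of the optimal vertex.

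## 1 Introduction

In a linear bandit problem, a player repeatedly picks an action $a_t$ from a set $\mathcal A\subseteq\mathbb R^d$ of cardinality $K\le\infty$ and observes a loss with mean $\langle\ell_t,a_t\rangle$. Over $T$ rounds, the regret can be of order $\log T$ when the loss vector is a fixed $\ell^*$. It is of order $\sqrt T$, up to logarithms, when an adversary picks the loss vectors. A *best-of-both-worlds (BOBW)* algorithm [Bubeck and Slivkins, 2012] attains both rates without being told which case it faces.

Ito and Takemura [2023] proved that *exploration by optimization* (EXO) is such an algorithm. Its regret is $O(\sqrt{\alpha dT\log T})$ in adversarial environments and $O(\beta d\log T)$ in stochastic ones. For general action sets they obtained $\alpha=O(d)$ and $\beta=O(d/\Delta_{\min})$, where $\Delta_{\min}$ is the minimum gap. They obtained $\beta=O(1/\Delta_{\min})$ for products of simplices. Dann et al. [2023] and Ito et al. [2024] replace one factor $d$ with $\log K$. Most recently, Zhao and Tan [2026] replaced $d/\Delta_{\min}$ with the instance-optimal constant $c^*$ of Lattimore and Szepesvári [2017]. As Table 1 shows, all these general BOBW bounds keep a factor $d$ or $\log K$ that measures the entire action set.

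**Table 1: Orders of regret bounds.** A dagger means that lower-order terms are omitted.

| Reference | Adversarial | Stochastic |
|---|---|---|
| Lee et al. [2021] | $\sqrt{dT\log T\log(KT)}$ † | $c^*\log(KT)\log T$ † |
| Ito and Takemura [2023]; Dann et al. [2023, Cor. 7] | $d\sqrt{T\log T}$ | $d^2\log T/\Delta_{\min}$ |
| Dann et al. [2023, Cor. 12]; Ito et al. [2024] | $\sqrt{dT\log K}$ | $d\log K\log T/\Delta_{\min}$ |
| Zhao and Tan [2026], finite sets | $\sqrt{dT\log K}$ | $c^*\log K\log T$ † |
| Zhao and Tan [2026], compact sets | $d\sqrt T\log T$ | $c^*d\log T$ † |
| **Theorem 1** | $\sqrt{\min\{d,\log K\}\,dT\log T}$ | $\beta^*d\log T$ |
| **Theorem 2** | $\sqrt{dT\min\{\log K,d\log T\}}$ | both $\beta^*d\log T$ and $c^*\min\{d,\log(2\deg(a^*))\}\log T$ † |

Our main contribution is to localize this factor. Theorem 1 shows that EXO satisfies $\beta=O(\beta^*)$, where $\beta^*$ measures how fast the set of $\varepsilon$-optimal actions grows with $\varepsilon$. We always have $\beta^*\le\min\{d,\log_2K\}/\Delta_{\min}$, and the saving can be of order $d$. Table 2 lists examples.

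**Table 2: Orders of $\beta$ in the bound $O(\beta d\log T)$.**

| | Action set | From earlier bounds | This work |
|---|---|---|---|
| Theorem 1 | General | $\min\{d,\log K\}/\Delta_{\min}$ | $\beta^*$ |
| Corollary 1 | Subset of $\{0,1\}^d$ | $\log K/\Delta_{\min}$ | $\beta^*\le\max_k k/\Delta_{(k)}$ |
| Corollary 2 | Bases of a matroid | $\log K/\Delta_{\min}$ | $\beta^*\lesssim\log d/\Delta_{\min}$ |
| Corollary 2 | Rankings | $d/\Delta_{\min}$ | $\beta^*\lesssim\log d/\Delta_{\min}$ |
| Corollary 3 | $m$-sets, $m\le d/2$ | $m\log(d/m)/\Delta_{\min}$ | $1/\Delta_{\min}$ |

For instance, suppose the player chooses $d/2$ of $d$ items and every swap away from the optimum costs $\Delta$. Each earlier bound in Table 1 is then at least of order $d^2\log T/\Delta$. Ours is $O(d\log T/\Delta)$, and Proposition 1 shows that this is optimal.

The analysis compares a log-concave point $x$ in the convex hull of $\mathcal A$ with a random action $a$ whose conditional mean is $x$. The regret of EXO is controlled by the ratio of their covariance matrices. We prove that the trace of this ratio is at most a constant times the *mutual information* between $x$ and $a$ (Lemma 3). When $x$ is nearly optimal, $a$ usually has a short description, so this information is small.

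Our second contribution, Theorem 2, combines EXO with a monitoring procedure. The combination keeps the guarantees of Theorem 1. In the bound $O(c^*\log K\log T)$, it also replaces $K$ with the number of edges at the optimal vertex. Up to a constant, its coefficient of $\log T$ is never larger than any in Table 1. All our results allow fully adaptive adversaries.

## 2 Related work

EXO was introduced by Lattimore and Szepesvári [2020] and developed by Lattimore and György [2021]. Our starting point is the work of Ito and Takemura [2023]. We take from it the use of continuous exponential weights, the rounding of a log-concave point to an action, and the reduction of regret to a covariance ratio. Like them, we use the self-bounding technique [Zimmert and Seldin, 2021]. Our changes are a sharper bound on the covariance ratio and an exploration distribution that permits a constant learning rate. BOBW algorithms tailored to shortest paths and episodic MDPs are given by Ito et al. [2025].

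Local measures of size are familiar in purely stochastic bandits. Cao and Krishnamurthy [2019] use the growth rate of Hamming balls in combinatorial pure exploration. Wagenmaker et al. [2021] use Gaussian widths in place of union bounds. These works give no adversarial guarantee. For BOBW algorithms, a recent preprint [arXiv:2612.50364, Theorem 14] shows that a factor of order $\log K$ above $c^*$ is unavoidable on some action sets. The factor therefore cannot simply be deleted.

Lemma 3 combines three known tools. The first is Knothe's coordinatewise coupling with a Gaussian vector, as used by Talagrand [1996]. The second is the bound on selection bias by mutual information [Russo and Zou, 2016]. The third is the slicing theorem of Klartag and Lehec [2025], which builds on Guan [2024].

## 3 Problem setting

Let $d\ge2$ and $T\ge3$. The action set $\mathcal A\subseteq\mathbb R^d$ is compact and spans $\mathbb R^d$. Put $\mathcal X=\mathrm{conv}(\mathcal A)$ and $\mathcal L=\{\ell:|\langle\ell,a\rangle|\le1\text{ for all }a\in\mathcal A\}$.

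In round $t$, the environment picks $\ell_t\in\mathcal L$ and distributions $M_{t,a}$ on $[-1,1]$ with means $\langle\ell_t,a\rangle$. These may depend on the whole past. The player picks $a_t\in\mathcal A$ and observes $f_t\sim M_{t,a_t}$. The regret is

$$R_T(a)=\mathbf E\Big[\sum_{t=1}^T\langle\ell_t,a_t-a\rangle\Big],\qquad R_T=\sup_{a\in\mathcal A}R_T(a).\tag{1}$$

**Regimes of environments.** Given $\ell^*\in\mathcal L$, let $a^*$ minimize $\langle\ell^*,\cdot\rangle$ over $\mathcal A$. Put $\Delta(x)=\langle\ell^*,x-a^*\rangle$ and $\Delta_{\min}=\inf_{a\in\mathcal A\setminus\{a^*\}}\Delta(a)$. An environment is *stochastic* if $\ell_t=\ell^*$ for all $t$. It satisfies the *self-bounding constraint* with level $C\ge0$ if

$$R_T(a^*)\ge\mathbf E\Big[\sum_{t=1}^T\Delta(a_t)\Big]-C.\tag{2}$$

Stochastic environments satisfy (2) with $C=0$. Corrupted stochastic environments satisfy it with $C=2\mathbf E\sum_t\max_a|\langle\ell_t-\ell^*,a\rangle|$.

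**Local entropy.** Define the *affine entropy* of a nonempty set $S\subseteq\mathbb R^d$ by

$$h(S)=\min\{k+\log_2n: S\text{ is covered by }n\text{ affine subspaces of dimension at most }k\}.$$

Then $h(S)\le\min\{\dim S,\log_2|S|\}$, where $\dim$ is the affine dimension. Singletons have $h=0$, and all larger sets have $h\ge1$. Let

$$\mathcal A_\varepsilon=\{a\in\mathcal A:\Delta(a)\le\varepsilon\},\qquad\beta^*=\sup_{\varepsilon>0}\frac{h(\mathcal A_\varepsilon)}{\varepsilon}.$$

The set $\mathcal A_\varepsilon$ is a singleton for $\varepsilon<\Delta_{\min}$ and is not one for $\varepsilon>\Delta_{\min}$. Hence

$$\frac12\le\frac1{\Delta_{\min}}\le\beta^*\le\frac{h(\mathcal A)}{\Delta_{\min}}\le\frac{\min\{d,\log_2K\}}{\Delta_{\min}}.\tag{3}$$

**Instance-optimal constant.** A *design* is a finitely supported $N:\mathcal A\to[0,\infty)$ for which $H(N)=\sum_aN_aaa^\top$ is nonsingular. Write $|N|=\sum_aN_a$ and

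$$c^*=\inf\Big\{\sum_aN_a\Delta(a):\ \|a-a^*\|_{H(N)^{-1}}\le\Delta(a)\text{ for all }a\in\mathcal A\Big\}.\tag{4}$$

Up to normalization, this is the constant of Lattimore and Szepesvári [2017]. Following Zhao and Tan [2026], we center it at $a^*$ so that it also covers infinite sets.

## 4 Exploration by optimization

### 4.1 Algorithm framework and regret analysis

For a distribution $p$, let $\mu(p)$, $H(p)$ and $V(p)$ be its mean, second-moment matrix and covariance matrix. A *reference distribution* is a distribution $q$ on $\mathcal X$ with a log-concave density relative to the affine hull of $\mathcal X$. Put

$$\mathrm{stab}(v,q)=\log\mathbf E_{x\sim q}e^{-\langle v,x-\mu(q)\rangle}\ge0.$$

For a distribution $p$ on $\mathcal A$ and a bounded estimator $\hat\ell=\hat\ell(a,f)\in\mathbb R^d$, the EXO objective is

$$\Lambda_{q,\eta}(p,\hat\ell)=\sup_{\ell,M,u}\Big\{\langle\ell,\mu(p)-\mu(q)\rangle+\mathop{\mathbf E}_{a\sim p,\,f\sim M_a}\Big[\langle\ell-\hat\ell,\mu(q)-u\rangle+\frac{\mathrm{stab}(\eta\hat\ell,q)}\eta\Big]\Big\}.\tag{5}$$

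Here $\ell\in\mathcal L$, $u\in\mathcal X$, and $M$ ranges over feedback distributions with means $\langle\ell,a\rangle$. A pair with $\mu(p)=\mu(q)$ and $\hat\ell=0$ has value at most $2$.

The algorithm starts with $\Phi_1=8d\log T$. In round $t$ it proceeds as follows.

1. Set $\eta_t=d\log T/\Phi_t$ and $q_t(x)\propto\exp(-\eta_t\sum_{s<t}\langle\hat\ell_s(a_s,f_s),x\rangle)$ on $\mathcal X$.
2. Choose $(p_t,\hat\ell_t)$ to make $\lambda_t=\Lambda_{q_t,\eta_t}(p_t,\hat\ell_t)$ small, and in any case at most $2$.
3. Play $a_t\sim p_t$ and set $\Phi_{t+1}=\Phi_t+\lambda_t$.

The learning rate follows AdaHedge [de Rooij et al., 2014]. The next lemma adapts Theorem 1 of Ito and Takemura [2023] so that EXO can be paused, which Section 5 requires.

**Lemma 1.** *Suppose a player runs EXO on a set $\mathcal E$ of rounds and freezes it on the others. Assume that whether $t\in\mathcal E$ is decided before round $t$. Let $\Phi$ be the final value of $\Phi_t$. Then every $a\in\mathcal A$ satisfies*

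$$\mathbf E\sum_{t\in\mathcal E}\langle\ell_t,a_t-a\rangle\le2+2\,\mathbf E\big[\Phi\,\mathbf 1\{\mathcal E\ne\emptyset\}\big].\tag{6}$$

*Suppose also that $R_T=O(\mathbf E\Phi)$, which (6) ensures when $\mathcal E$ contains every round.*

*(i) If always $\lambda_t\le\eta_t\alpha$, with $\alpha\ge1$, then $R_T=O(\sqrt{\alpha dT\log T})$.*

*(ii) If always $\lambda_t\le\eta_t\beta\Delta(\mu(q_t))$, with $\beta\ge1/2$, then (2) implies $R_T=O(\beta d\log T+\sqrt{C\beta d\log T})$.*

Omitted proofs are in the appendix.

### 4.2 Best-of-both-worlds guarantee via local entropy

**Theorem 1.** *Let EXO use the pair constructed in Lemma 2 below, or any pair with a smaller value of (5), such as an exact minimizer. Then the following hold simultaneously.*

*(i) In every environment, $R_T=O\big(\sqrt{h(\mathcal A)\,dT\log T}\big)$.*

*(ii) In every environment satisfying (2),*

$$R_T=O\Big(\beta^*d\log T+\sqrt{C\beta^*d\log T}\Big).$$

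*The algorithm does not need to know $\ell^*$, $\beta^*$ or $C$.*

The proof has three steps. A *rounding* assigns to each $x\in\mathcal X$ a distribution $\xi_x$ on $\mathcal A$ with mean $x$. Given a reference distribution $q$, fix any rounding, which may depend on $q$. Draw $x\sim q$ and then $a\sim\xi_x$. Let $\tilde q$ be the law of $a$, and put

$$\omega(q)=V(q)\bullet H(\tilde q)^{-1}.$$

The first step bounds the EXO objective by $\omega(q)$.

**Lemma 2.** *For every $\eta\le1/8$, one can construct from $q$, $\tilde q$ and $\eta$ a pair with $\Lambda_{q,\eta}(p,\hat\ell)\le\min\{2,O(\eta\,\omega(q))\}$.*

The corresponding trace bound of Ito and Takemura [2023, Lemma 2] requires $\eta\le1/d$, which adds $d^2\log T$ to the regret. We avoid that term by fitting the exploration distribution to $V(q)$.

The second step is the central one.

**Lemma 3.** *Partition $\mathcal A$ into finitely many Borel cells $F_j$, and let $J$ be the index of the cell containing $a$. For every reference distribution and every rounding,*

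$$\omega(q)=O\big(I(x;J)+\mathbf E[\dim F_J]\big).$$

*In particular, $\omega(q)=O(I(x;a))$ when $\mathcal A$ is finite.*

We sketch the finite case. Normalize $x$ to be isotropic and put $Q=V(\tilde q)^{-1}$. It suffices to bound $\mathrm{tr}\,Q$. The slicing theorem yields a standard Gaussian vector $g$, which is a function of $x$, such that $\mathbf E\langle g,Qx\rangle=\Omega(\mathrm{tr}\,Q)$. Rounding preserves the mean, so this expectation equals $\mathbf E\langle g,Qa\rangle$. Since $g$ is Gaussian, the latter is at most $\sqrt{2I(x;a)\,\mathrm{tr}\,Q}$.

The third step chooses the partition. It is used only in the analysis, so it may depend on $\ell^*$.

**Lemma 4.** *If $\beta^*<\infty$, some partition satisfies $I(x;J)+\mathbf E[\dim F_J]\le16\beta^*\Delta(\mu(q))$.*

*Proof of Theorem 1.* A cover attaining $h(\mathcal A)$ gives a partition with $I(x;J)+\mathbf E[\dim F_J]\le h(\mathcal A)$. Apply Lemma 3 to this partition and to that of Lemma 4. Lemma 2 then gives

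$$\lambda_t=O\big(\eta_t\min\{h(\mathcal A),\ \beta^*\Delta(\mu(q_t))\}\big).$$

Lemma 1 completes the proof. ∎

### 4.3 Regret bounds for concrete examples

Assume throughout this subsection that $\Delta_{\min}>0$.

**General action sets.** By (3), Theorem 1 contains the general bounds of Ito and Takemura [2023]. It also shows that a single close competitor is cheap. If all suboptimal actions but one have gap at least $\Delta'$, then $\beta^*\le\max\{1/\Delta_{\min},\,h(\mathcal A)/\Delta'\}$.

**Combinatorial action sets.** For $\mathcal A\subseteq\{0,1\}^d$, let $\Delta_i=\inf\{\Delta(a):a_i\ne a_i^*\}$. Sort these values as $\Delta_{(1)}\le\dots\le\Delta_{(d)}$.

**Corollary 1.** *If $\mathcal A\subseteq\{0,1\}^d$, then $\beta^*\le\max_kk/\Delta_{(k)}\le\sum_i1/\Delta_i$.*

*Proof.* If exactly $k\ge1$ coordinates vary over $\mathcal A_\varepsilon$, then $h(\mathcal A_\varepsilon)\le k$ and $\varepsilon\ge\Delta_{(k)}$. ∎

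**Matroids and rankings.** Bases of matroids include $m$-sets and spanning trees. A *ranking* is a vector obtained by permuting $(1,\dots,d)$.

**Corollary 2.** *Let $\mathcal A$ be the set of rankings, or the set of incidence vectors of the bases of a matroid on $d$ elements. Then $\beta^*\le2\log_2d/\Delta_{\min}$. Hence (2) implies*

$$R_T=O\Big(\frac{d\log d\log T}{\Delta_{\min}}+\sqrt{\frac{Cd\log d\log T}{\Delta_{\min}}}\Big).$$

*Proof.* We find a set $\mathcal D$ of fewer than $d^2$ nonzero vectors such that $a^*+\mathcal D\subseteq\mathcal A$ and every $a-a^*$ is a sum of members of $\mathcal D$.

For a matroid, take the feasible swaps $e_j-e_i$ at $a^*$. By Brualdi [1969], any two bases $S^*,S$ admit a bijection $\sigma:S^*\setminus S\to S\setminus S^*$ such that each $S^*-i+\sigma(i)$ is a basis. This gives the required sum.

For rankings, relabel so that $a^*=(1,\dots,d)$, and take the vectors $e_i-e_{i+1}$. The coefficient of $e_i-e_{i+1}$ in $a-a^*$ is the nonnegative integer $\sum_{j\le i}(a_j-j)$.

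Each summand adds at least $\Delta_{\min}$ to the gap. Therefore $|\mathcal A_\varepsilon|\le(|\mathcal D|+1)^{\varepsilon/\Delta_{\min}}$. ∎

**$m$-sets.** Lemma 3 does not charge for the randomness of the rounding itself. A rounding of high entropy can therefore remove the remaining logarithm.

**Corollary 3.** *Let $\mathcal A=\{a\in\{0,1\}^d:\|a\|_1=m\}$ with $1\le m<d$. Let EXO use the rounding of Appendix B.6 or an exact minimizer. Then (2) implies*

$$R_T=O\Big(\frac{d\log T}{\Delta_{\min}}+\sqrt{\frac{Cd\log T}{\Delta_{\min}}}\Big).$$

A standard change of measure gives a lower bound for comparison.

**Proposition 1.** *Consider a loopless matroid of rank $r<d$ with a basis $a^*$. Let $\ell^*=\Delta(\mathbf 1-a^*)$ with $0<\Delta\le1/(2r)$, and let the feedback take values $\pm1$. Then $\Delta_{\min}=\Delta$ and $c^*\ge(d-r)/\Delta$. Any algorithm with regret at most $R$ in all stochastic environments satisfies, under $\ell^*$,*

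$$R_T\ge\frac{d-r}{6\Delta}\log\frac{T\Delta}{8R}.$$

Take $R=O(d\sqrt{T\log T})$, rank at most $d/2$, and large $T$. The stochastic bound in Corollary 3 is then optimal up to a constant. That in Corollary 2 is optimal up to $O(\log d)$ on every such matroid.

### 4.4 Computational complexity

Theorem 1 holds for every rounding, so any Carathéodory decomposition may be used. The algorithm computes no entropy and no Gaussian coupling. It does need moments of log-concave distributions, the value $\lambda_t$, and the solution of a convex design problem over $\mathcal A$. We make no claim of polynomial running time.

## 5 Combining EXO with instance-optimal exploration

Let $\deg(a)$ be the least number of actions $b$ whose differences $b-a$ generate the convex cone spanned by $\mathcal A-a$. It may be infinite. At a vertex of a polytope it is the number of incident edges. Put

$$k^*=\min\{d,\log(2\deg(a^*))\}.$$

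**Theorem 2.** *The algorithm below satisfies both bounds of Theorem 1, and $R_T=O(\sqrt{dT\log K})$ in every environment. In every stochastic environment with $c^*<\infty$, it also satisfies*

$$R_T=O(c^*k^*\log T+B_0),$$

*where $B_0$ depends only on $\mathcal A$ and $\ell^*$.*

The proof of Corollary 2 shows that $\deg(a^*)<d^2$ for matroids and rankings. For these sets the leading term is therefore $O(c^*\log d\log T)$.

### 5.1 Algorithm

For $B=1,2,4,\dots$, do the following until round $T$ ends.

1. If $B>\sqrt{dT\log K}$, spend all remaining rounds on the algorithm of Bubeck et al. [2012], whose regret is $O(\sqrt{dT\log K})$.
2. Otherwise run Trial($B$) until it fails.
3. Resume EXO, and run it as long as $\Phi_t<2B$.

Trial($B$) has three parts.

**Estimation.** Play $B$ rounds from a G-optimal distribution $\pi_0$. Let $\theta$ be the average of $f_tH(\pi_0)^{-1}a_t$ over these rounds. Let $\hat a$ minimize $\langle\theta,\cdot\rangle$ over $\mathcal A$, and put $\hat\Delta(a)=\langle\theta,a-\hat a\rangle$.

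**Design.** Call a design $N$ *admissible* if

$$|N|\le10^{-5}\sqrt B/d,\qquad N_{\hat a}\ge1,\qquad\|a-\hat a\|_{H(N)^{-1}}\le\hat\Delta(a)\le3\quad\text{for all }a\in\mathcal A.$$

If there is none, the trial fails. Otherwise choose an admissible $N$ for which $\sum_aN_a\hat\Delta(a)$ is within $1$ of the infimum, and write $H=H(N)$.

Next choose a set $U$ of at most $\min\{\deg(\hat a),5^d\}$ vectors such that

$$\langle\theta,u\rangle=1\text{ and }\|u\|_{H^{-1}}\le2\ \ (u\in U),\qquad\frac{a-\hat a}{\hat\Delta(a)}\in\mathrm{conv}(U)\ \ (a\in\mathcal A\setminus\{\hat a\}).\tag{7}$$

Put $k=1+\log|U|$.

**Monitoring.** Start with $Y=0$ and $X_u=B$ for all $u\in U$. In each round, put $X_{\min}=\min_uX_u$ and $\gamma=64k/X_{\min}$. Then do exactly one of the following.

- With probability $\gamma N_b$ for each $b$, play $b$. Add $f_t$ to $Y$, and add $f_t\,u^\top H^{-1}b/\gamma$ to each $X_u$.
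- With probability $\gamma|N|$, play $\hat a$ and subtract $f_t$ from $Y$.
- With the remaining probability, play $\hat a$ and update nothing.

The trial fails as soon as $X_{\min}<B/100$ or $Y>B$.

Thus $Y$ estimates the cost of exploration, and the $X_u$ estimate the lead of $\hat a$ in a few directions. By (7), a lead in these directions implies a lead over every action.

**Lemma 5.** *Trial($B$) is well defined. In any environment, conditionally on the past at its start, its expected regret against any fixed action is at most $7B$.*

**Lemma 6.** *Consider a stochastic environment with $c^*<\infty$. There is $B^*=O(c^*k^*\log T+B_0)$, with $B_0$ independent of $T$, such that each trial with $B\ge B^*$ fails with conditional probability at most $1/4$.*

*Proof of Theorem 2.* Let $\bar B$ be the last value of $B$. By Lemma 5, the trials contribute at most $14\,\mathbf E\bar B$ to the regret. Step 1 contributes $O(\mathbf E\bar B)$. If EXO plays at all, then $\Phi\le2\bar B+2$, so (6) bounds its contribution by $O(\mathbf E\bar B)$. Hence $R_T=O(\mathbf E\bar B)$.

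We bound $\bar B$ in three ways. First, $\bar B\le\Phi$ by construction, so Lemma 1 and the proof of Theorem 1 apply. Second, $\bar B\le2\sqrt{dT\log K}$. Third, in the stochastic case, round $B^*$ up to a power of two. Lemma 6 gives $\Pr[\bar B\ge2^jB^*]\le4^{-j}$, so $\mathbf E\bar B\le2B^*$. ∎

### 5.2 Connection to existing algorithms

Committing to an action while testing its lead goes back to detect-and-switch algorithms [Bubeck and Slivkins, 2012, Auer and Chiang, 2016, Lee et al., 2021]. Inverse moments of estimated gaps, which appear in the proof of Lemma 6, are also used by Zhao and Tan [2026]. Our gain comes from monitoring only the generators of a cone. Tying the budgets to $\Phi_t$ preserves the finite-time guarantees of Theorem 1.

## 6 Limitations and future work

Theorem 1 gives no improvement when the actions with gap $O(\Delta_{\min})$ already carry a constant fraction of $h(\mathcal A)$. It also leaves one global factor $d$, which comes from the prior of the exponential weights. Replacing that factor with a local dimension remains open. We also do not know whether the factor $\log d$ in Corollary 2 is needed for some matroids.

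The $c^*$ bound in Theorem 2 is proved only without corruption. Under corruption, Theorem 1(ii) and the bounds of Zhao and Tan [2026] are incomparable. Finally, our logarithmic bounds assume a unique optimal action.

## A Notes on notation and assumptions

Constants hidden in $O(\cdot)$ are absolute. Logarithms and information quantities use base $e$ unless marked. We write $X\bullet Y=\mathrm{tr}(XY)$, $\|v\|_X^2=v^\top Xv$, and $X^+$ for the pseudoinverse. All choices made by the algorithms are taken to be measurable.

If an action set does not span $\mathbb R^d$, we work in its span, which only lowers the dimension. Every reference distribution then satisfies $H(\tilde q)\succeq H(q)\succ0$.

A G-optimal distribution $\pi_0$ satisfies $\|a\|^2_{H(\pi_0)^{-1}}\le d$ on $\mathcal A$. It exists by the Kiefer–Wolfowitz theorem. We also use the Donsker–Varadhan inequality

$$\mathbf E_\nu F\le D_{\mathrm{KL}}(\nu,\nu_0)+\log\mathbf E_{\nu_0}e^F.\tag{8}$$

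## B Omitted proofs

### B.1 Facts on log-concave distributions

The first three facts follow from Lemmas 10, 12 and 13 of Ito and Takemura [2023].

**(F1)** Affine images of log-concave random vectors are log-concave.

**(F2)** A bounded log-concave variable $y\ge0$ satisfies $\mathbf Ey^2\le9(\mathbf Ey)^2$.

**(F3)** A log-concave variable $y$ with $\mathbf Ey^2\le1/2$ satisfies $\mathbf E[e^{-y}+y-1]=O(\mathbf Ey^2)$.

The fourth is the slicing theorem [Klartag and Lehec, 2025], in its equivalent form for log-concave densities [Ball, 1988].

**(F4)** There is an absolute constant $L$ such that, for every $n$, each log-concave density on $\mathbb R^n$ with mean zero and identity covariance is bounded by $L^n$. Its differential entropy is therefore at least $-n\log L$.

### B.2 Proof of Lemma 1

Take $u=\mu(q_t)$ in (5). Since $\mathcal L$ is symmetric and $\mathrm{stab}\ge0$,

$$\lambda_t\ge|\langle\ell,\mu(p_t)-\mu(q_t)\rangle|\quad\text{for all }\ell\in\mathcal L.\tag{9}$$

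In particular, $\eta_t$ is nonincreasing and at most $1/8$.

Let $p^*$ be uniform on $(1-1/T)a+\mathcal X/T$, and put $u=\mu(p^*)$. Its divergence from the uniform distribution on $\mathcal X$ is at most $d\log T$. Also $|\langle\ell_t,u-a\rangle|\le2/T$. The pathwise inequality for exponential weights [Ito and Takemura, 2023, Eq. (24)] gives

$$\sum_{t\in\mathcal E}\Big(\langle\hat\ell_t,\mu(q_t)-u\rangle-\frac{\mathrm{stab}(\eta_t\hat\ell_t,q_t)}{\eta_t}\Big)\le\Phi\,\mathbf 1\{\mathcal E\ne\emptyset\}.$$

By (5), the conditional mean of $\langle\ell_t,a_t-u\rangle$ exceeds that of the $t$-th summand by at most $\lambda_t$. Since $\sum_{t\in\mathcal E}\lambda_t\le\Phi\,\mathbf 1\{\mathcal E\ne\emptyset\}$, we obtain (6).

Next, $\lambda_t\le2\le\Phi_t$ gives $\Phi_{t+1}^2-\Phi_t^2\le3\Phi_t\lambda_t$. Summing,

$$\Phi^2\le\Phi_1^2+3d\log T\sum_{t\in\mathcal E}\lambda_t/\eta_t.\tag{10}$$

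In case (i), this yields $R_T=O(d\log T+\sqrt{\alpha dT\log T})$. The first term can be dropped, because $R_T\le2T$ and $\min\{T,d\log T\}\le\sqrt{dT\log T}$.

In case (ii), (9) and (2) give

$$\mathbf E\sum_{t\in\mathcal E}\Delta(\mu(q_t))\le\mathbf E\sum_{t\in\mathcal E}(\Delta(a_t)+\lambda_t)\le R_T+C+\mathbf E\Phi.$$

By (10) and Jensen's inequality,

$$(\mathbf E\Phi)^2\le\Phi_1^2+O\big(\beta d\log T\,(\mathbf E\Phi+C)\big).$$

Solving this quadratic inequality proves (ii). ∎

### B.3 Proof of Lemma 2

Write $V=V(q)$ and $\omega=\omega(q)$. The pair $(\tilde q,0)$ has value at most $2$, which suffices if $\eta\omega>1$. Assume $\eta\omega\le1$.

For a finite nonnegative measure $\nu$ on $\mathcal A$ with total mass $|\nu|$, put

$$G_\nu=H(\tilde q)+\int aa^\top d\nu(a),\qquad F(\nu)=\eta\,V\bullet G_\nu^{-1}+|\nu|.$$

We have $F(0)=\eta\omega\le1$, and the measures of mass at most $1$ form a weakly compact set. So $F$ has a minimizer $\nu$. Write $G=G_\nu$. Comparing with $F(0)$ gives

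$$|\nu|\le\eta\omega\le1,\qquad V\bullet G^{-1}\le\omega.$$

Adding mass at an action cannot decrease $F$. Differentiating in that direction gives

$$\eta\,a^\top G^{-1}VG^{-1}a\le1\quad\text{for all }a\in\mathcal A.\tag{11}$$

Let $p=(\tilde q+\nu)/(1+|\nu|)$ and $\hat\ell(a,f)=fH(p)^{-1}a$. This estimator is unbiased, so the middle term of (5) vanishes. The first term is at most $2|\nu|\le2\eta\omega$.

For fixed $(a,f)$, let $y=\eta\langle\hat\ell(a,f),x-\mu(q)\rangle$ with $x\sim q$. This variable is centered and log-concave. Since $H(p)^{-1}=(1+|\nu|)G^{-1}$, inequality (11) gives

$$\mathbf Ey^2\le\eta^2a^\top H(p)^{-1}VH(p)^{-1}a\le4\eta\le1/2.$$

By (F3), $\mathrm{stab}(\eta\hat\ell,q)\le\mathbf E[e^{-y}+y-1]=O(\mathbf Ey^2)$. Its average over $a\sim p$ is therefore $O(\eta^2V\bullet H(p)^{-1})=O(\eta^2\omega)$.

Thus this pair has value $O(\eta\omega)$. We use the better of it and $(\tilde q,0)$. ∎

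### B.4 Proof of Lemma 3

**Normalization.** The law of total variance gives $V(\tilde q)\succeq V(q)$. The range of both matrices is the direction space of the affine hull of $\mathcal A$. For $v$ in that space,

$$v^\top H(\tilde q)^{-1}v=\sup_z\{2\langle z,v\rangle-z^\top H(\tilde q)z\}\le\sup_z\{2\langle z,v\rangle-z^\top V(\tilde q)z\}=v^\top V(\tilde q)^+v.$$

Hence $\omega(q)\le V(q)\bullet V(\tilde q)^+$.

The last quantity is invariant under affine changes of coordinates on the affine hull. We may therefore assume that $x\in\mathbb R^n$ has mean zero and identity covariance, and that

$$Q:=V(\tilde q)^{-1}=\mathrm{diag}(b_1,\dots,b_n),\qquad b_1\ge\dots\ge b_n>0.$$

It remains to bound $\mathrm{tr}\,Q$.

**A correlated Gaussian vector.** Let $\rho_i$ be the conditional density of $x_i$ given $x_{<i}$. It is log-concave with bounded support, so it is positive and continuous in the interior of that support. Let $\tau_i$ be the increasing map that transports the standard normal density $\varphi$ to $\rho_i$. This map depends on $x_{<i}$. It is bounded and continuously differentiable, with

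$$\tau_i'(s)=\varphi(s)/\rho_i(\tau_i(s)).$$

Put $g_i=\tau_i^{-1}(x_i)$. Then $g_i$ is standard normal and independent of $x_{<i}$. Hence $g$ is a standard Gaussian vector and a function of $x$.

Write $\mathrm{Ent}$ for differential entropy. Gaussian integration by parts given $x_{<i}$, followed by Jensen's inequality, yields

$$\mathbf E[g_ix_i]=\mathbf E[\tau_i'(g_i)]\ge\exp\big(\mathbf E\log\tau_i'(g_i)\big)=\frac{\exp(\mathrm{Ent}(x_i\mid x_{<i}))}{\sqrt{2\pi e}}.$$

For each $m\le n$, the vector $(x_1,\dots,x_m)$ is log-concave with mean zero and identity covariance. The AM–GM inequality, the chain rule for entropy and (F4) give

$$\sum_{i\le m}\mathbf E[g_ix_i]\ge\frac{m\exp(\mathrm{Ent}(x_1,\dots,x_m)/m)}{\sqrt{2\pi e}}\ge c_0m,\qquad c_0=\frac1{L\sqrt{2\pi e}}.$$

Set $b_{n+1}=0$ and sum by parts:

$$\mathbf E\langle g,Qx\rangle=\sum_{m=1}^n(b_m-b_{m+1})\sum_{i\le m}\mathbf E[g_ix_i]\ge c_0\,\mathrm{tr}\,Q.\tag{12}$$

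**Bounding the correlation by information.** For each cell of positive probability, put $\bar a_j=\mathbf E[a\mid J=j]$ and $\bar g_j=\mathbf E[g\mid J=j]$. Let $P_j$ be the orthogonal projection onto the image under $Q$ of the direction space of $F_j$. Its rank is $\dim F_j$.

Let $r_j$ be the divergence of the law of $g$ given $J=j$ from the standard Gaussian law. Then $\mathbf Er_J=I(g;J)\le I(x;J)$. Apply (8) to $\langle\bar g_j,g\rangle$ and to $\|P_jg\|^2/4$. A standard normal $Z$ has $\mathbf Ee^{Z^2/4}=\sqrt2$, so

$$\|\bar g_j\|^2\le2r_j,\qquad\mathbf E[\|P_jg\|^2\mid J=j]\le4r_j+2\dim F_j.\tag{13}$$

Since $\mathbf E[a\mid x]=x$ and $g$ is a function of $x$,

$$\mathbf E\langle g,Qx\rangle=\mathbf E\langle g,Qa\rangle=\mathbf E\langle\bar g_J,Q\bar a_J\rangle+\mathbf E\langle P_Jg,Q(a-\bar a_J)\rangle.$$

Since $\mathbf Ea=0$, we also have

$$\mathbf E\|Q\bar a_J\|^2+\mathbf E\|Q(a-\bar a_J)\|^2=\mathbf E\|Qa\|^2=\mathrm{tr}(QV(\tilde q)Q)=\mathrm{tr}\,Q.$$

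The Cauchy–Schwarz inequality and (13) now give

$$\mathbf E\langle g,Qx\rangle\le\sqrt{\big(6I(x;J)+2\mathbf E[\dim F_J]\big)\,\mathrm{tr}\,Q}.$$

Comparing with (12), we conclude that $\mathrm{tr}\,Q\le c_0^{-2}\big(6I(x;J)+2\mathbf E[\dim F_J]\big)$. ∎

### B.5 Proof of Lemma 4

Put $s=\beta^*\Delta(\mu(q))>0$ and $F_0=\{a^*\}$. By (3), every other action lies in one of the shells

$$S_i=\{a\in\mathcal A:i\le\beta^*\Delta(a)<i+1\},\qquad i\ge1.$$

Only finitely many shells are nonempty. The definition of $\beta^*$ gives $h(S_i)\le i+1$. So $S_i$ splits into at most $2^{i+1}$ cells, each of dimension at most $i+1$. On $S_i$ we have $i+1\le2\beta^*\Delta(a)$. Hence $\mathbf E[\dim F_J]\le2s$.

Let $\delta=\min\{s,1/2\}$. Give $F_0$ the weight $w_0=1-\delta$, and give each cell $F_j\subseteq S_i$ the weight $w_j=\delta4^{-i-1}$. The weights sum to at most one. Nonnegativity of divergence therefore gives

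$$I(x;J)\le\mathbf E\sum_j\xi_x(F_j)\log\frac{\xi_x(F_j)}{w_j}.\tag{14}$$

Put $\delta_x=1-\xi_x(F_0)\le\min\{1,\beta^*\Delta(x)\}$. The term $j=0$ is at most $-\log(1-\delta)\le2s$. For $j\ne0$ we have $\xi_x(F_j)\le\delta_x$. These terms therefore sum to at most

$$\delta_x\log\frac{\delta_x}\delta+\log4\sum_{i\ge1}(i+1)\xi_x(S_i)\le\frac{\delta_x^2}\delta+3\beta^*\Delta(x).$$

If $\delta=1/2$, then $\mathbf E\delta_x^2/\delta\le2\mathbf E\delta_x\le2s$. If $\delta=s$, then (F1) and (F2) give

$$\mathbf E\delta_x^2/\delta\le\mathbf E[(\beta^*\Delta(x))^2]/s\le9s.$$

Thus (14) is at most $2s+9s+3s=14s$, and the lemma follows. ∎

### B.6 Proof of Corollary 3

We use the following result of Anari et al. [2021]. Every point $v$ of a matroid base polytope is the marginal vector of a distribution on bases whose entropy is at least $\sum_iv_i\log(1/v_i)$.

**The rounding.** Let $a^\circ\in\mathcal A$ be nearest to $\mu(q)$ in the $\ell_1$-norm. Let $E_1$ be its support and $E_0$ the complement. For $x\in\mathcal X$, put $v_i=|x_i-a_i^\circ|$, which is affine in $x$ on $\mathcal X$. The sums of $v_i$ over $E_0$ and over $E_1$ have a common value $s$.

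For each $e\in\{0,1\}$, append to $(v_i)_{i\in E_e}$ a dummy coordinate of value $\lceil s\rceil-s$. Apply the cited result to the uniform matroid of rank $\lceil s\rceil$, and then delete the dummy element. The deletion is injective. We obtain a random set $S_e\subseteq E_e$ with marginals $v_i$ and entropy at least $\sum_{i\in E_e}v_i\log(1/v_i)$.

Given $x$, the sizes $|S_0|$ and $|S_1|$ have the same law. Draw a common size $n$ from this law. Then draw $S_0$ and $S_1$ independently given $(x,n)$. The action $a=a^\circ+\mathbf 1_{S_0}-\mathbf 1_{S_1}$ lies in $\mathcal A$ and has mean $x$.

**The information bound.** The size $n$ is a function of either set. Together with conditional independence, this gives

$$I(x;a)\le I(x;n)+I(x;S_0\mid n)+I(x;S_1\mid n)\le I(x;S_0)+I(x;S_1).$$

Put $\bar v_i=\mathbf Ev_i$. By subadditivity, the unconditional entropy of $S_e$ is at most $\sum_{i\in E_e}(\bar v_i\log(1/\bar v_i)+\bar v_i)$. Using $\log y\le y-1$ and then (F2),

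$$I(x;a)\le\sum_i\Big(\bar v_i+\mathbf E\Big[v_i\log\frac{v_i}{\bar v_i}\Big]\Big)\le\sum_i\frac{\mathbf Ev_i^2}{\bar v_i}\le9\|\mu(q)-a^\circ\|_1\le9\|\mu(q)-a^*\|_1.$$

The decomposition into swaps gives $\|a-a^*\|_1\le2\Delta(a)/\Delta_{\min}$ on $\mathcal A$. Both sides are affine on $\mathcal X$, so the inequality also holds at $\mu(q)$. Lemmas 3, 2 and 1 complete the proof. ∎

### B.7 Proof of Proposition 1

Fix an element $j$ outside the basis $a^*$. It is not a loop, so some $a=a^*+e_j-e_i$ is a basis. This action has gap $\Delta$, which gives $\Delta_{\min}=\Delta$.

For a design feasible in (4), the Cauchy–Schwarz inequality gives

$$1=\langle e_j,a-a^*\rangle^2\le\Delta^2\sum_{b:\,b_j=1}N_b.$$

Summing over the $d-r$ choices of $j$ yields $c^*\ge(d-r)/\Delta$.

Let $n_j$ count the rounds whose action contains $j$. Under $\ell^*$, we have $R_T=\Delta\sum_j\mathbf En_j$, where $j$ ranges over the same elements. Consider the alternative $\ell^j=\ell^*-2\Delta e_j$. Under it, every basis without $j$ has gap at least $\Delta$. Therefore

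$$\Pr_{\ell^*}[n_j>T/2]+\Pr_{\ell^j}[n_j\le T/2]\le\frac{4R}{T\Delta}.$$

All means lie in $[-1/2,1/2]$, so the divergence between the two laws of the history is at most $6\Delta^2\mathbf E_{\ell^*}n_j$. By the Bretagnolle–Huber inequality, the left side is at least $\frac12\exp(-6\Delta^2\mathbf E_{\ell^*}n_j)$. Rearranging and summing over $j$ proves the claim. ∎

### B.8 Proof of Lemma 5

**Existence of $U$.** Admissibility gives $\hat\Delta(a)>0$ for $a\ne\hat a$. If the vectors $b-\hat a$ generate the cone at $\hat a$, then the vectors $(b-\hat a)/\hat\Delta(b)$ satisfy (7). This gives a set of size $\deg(\hat a)$.

For the other bound, use the inner product defined by $H^{-1}$. All the vectors $(a-\hat a)/\hat\Delta(a)$ lie in $\{u:\langle\theta,u\rangle=1,\ \|u\|_{H^{-1}}\le1\}$. This set is a $(d-1)$-dimensional ball with center $u_0$ and radius $r$, where $\|u_0\|_{H^{-1}}^2+r^2=1$. The unit sphere of its direction space has a $1/2$-net $\mathcal N$ of at most $5^d$ points. The convex hull of $\mathcal N$ contains the ball of radius $1/2$. So $U=u_0+2r\mathcal N$ satisfies (7).

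**Validity of the probabilities.** We have $k\le3d$. Also $X_{\min}\ge B/100$ at the start of each monitoring round. Hence $2\gamma|N|\le38400\,d|N|/B\le1$.

**Regret.** Let $Z_u$ be the increment of $X_u$ in one round. Since $N_{\hat a}\ge1$, every action satisfies $\|b\|_{H^{-1}}\le\|\hat a\|_{H^{-1}}+3\le4$. Conditionally on the past,

$$\mathbf EZ_u=\langle\ell_t,u\rangle,\qquad\mathbf EZ_u^2\le\frac4\gamma=\frac{X_{\min}}{16k},\qquad|Z_u|\le\frac8\gamma=\frac{X_{\min}}{8k}.\tag{15}$$

In particular, $X_u$ stays positive. Optional stopping gives $\mathbf E\sum_t\langle\ell_t,u\rangle\ge-B$, where the sum runs over the monitoring rounds. By (7) and $\hat\Delta\le3$, every fixed $a$ satisfies

$$\mathbf E\sum_t\langle\ell_t,\hat a-a\rangle\le3B.$$

The increment of $Y$ has the same conditional mean as $\langle\ell_t,a_t-\hat a\rangle$. The final value of $Y$ is at most $B+1$. Hence $\mathbf E\sum_t\langle\ell_t,a_t-\hat a\rangle\le B+1$.

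Estimation costs at most $2B$, so the total is at most $7B$. ∎

### B.9 Proof of Lemma 6

We first note that $c^*\ge1/2$. Take $z\ne0$ orthogonal to $a^*$. Every design feasible in (4) satisfies

$$\|z\|_{H(N)}^2=\sum_aN_a\langle z,a-a^*\rangle^2\le\|z\|_{H(N)}^2\sum_aN_a\Delta(a)^2\le2\|z\|_{H(N)}^2\sum_aN_a\Delta(a).$$

Fix a feasible design $N^\circ$ of cost at most $2c^*$. Mass at $a^*$ is free, so we may assume $N^\circ_{a^*}\ge1$. Let

$$B_0=(160d^2)^2+(2\cdot10^5d\,|N^\circ|)^2,$$

and suppose $B\ge B_0$.

**Estimation and design.** Put $\rho=\max_a|\langle\theta-\ell^*,a\rangle|$. Orthogonality of martingale differences gives

$$\mathbf E\rho^2\le d\,\mathbf E\|\theta-\ell^*\|^2_{H(\pi_0)}\le d^2/B.$$

So $\rho\le B^{-1/4}/4$, except with probability at most $16d^2/\sqrt B\le0.1$. Condition on an estimation phase with this property. Every design with $|N|\le\sqrt B$ then satisfies

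$$\|\theta-\ell^*\|_{H(N)}\le\sqrt{|N|}\,\rho\le1/4.\tag{16}$$

Applying (16) to $N^\circ$ gives $|\langle\theta-\ell^*,a-a^*\rangle|\le\Delta(a)/4$. Hence $\hat a=a^*$ and $\frac34\Delta\le\hat\Delta\le\frac54\Delta$. It follows that $2N^\circ$ is admissible. The chosen design therefore has $\sum_aN_a\Delta(a)=O(c^*)$. Also $k=O(k^*)$.

Applying (16) to the chosen design and using (7) gives $\langle\ell^*,u\rangle\in[1/2,3/2]$ for every $u\in U$.

**Failure through $X_{\min}$.** For $k\ge1$, $y>0$ and $|z|\le y/(8k)$, Taylor's theorem gives

$$(y+z)^{-k}\le y^{-k}-ky^{-k-1}z+2k^2y^{-k-2}z^2.$$

Here we used $k(k+1)/2\le k^2$ and $(1-1/(8k))^{-k-2}\le2$.

Put $S=\sum_uX_u^{-k}$, and let $S'$ be its value after one more round. By (15), conditionally on the past,

$$\mathbf ES'\le S-\frac k4\sum_uX_u^{-k-1}.\tag{17}$$

Thus $S$ is a nonnegative supermartingale with initial value $|U|B^{-k}\le(e/B)^k$. The event $X_{\min}<B/100$ forces $S>(100/B)^k$. By the maximal inequality, this ever happens with probability at most $(e/100)^k\le0.03$.

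**Failure through $Y$.** The power-mean inequality gives

$$\frac1S\sum_uX_u^{-k-1}\ge\Big(\frac S{|U|}\Big)^{1/k}\ge\frac1{eX_{\min}}.$$

By (17) and Jensen's inequality, $k^{-1}\log S$ decreases in conditional mean by at least $1/(4eX_{\min})$ per round. Its initial value is at most $1-\log B$. For any fixed $u$, its final value is at least $-\log X_u$, and the final $X_u$ has mean at most $B+3T/2$. Summing over the monitoring rounds,

$$\mathbf E\sum_t\frac1{X_{\min}}\le4e\big(1+\log(1+2T)\big),\qquad\text{so}\qquad\mathbf E\sum_t\gamma=O(k\log T).$$

Each increment of $Y$ has conditional mean $\gamma\sum_bN_b\Delta(b)\ge0$ and conditional second moment at most $2\gamma|N|$. Since $k|N|\le B$, Doob's inequality gives

$$\mathbf E\max_tY=O\big(c^*k^*\log T+\sqrt{B\log T}\big).$$

Recall that $c^*k^*\ge\frac12\log2$. By Markov's inequality, there is an absolute constant $\kappa$ such that $\Pr[\max_tY>B]\le0.1$ whenever $B\ge\kappa c^*k^*\log T$.

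With $B^*=B_0+\kappa c^*k^*\log T$, the total failure probability is at most $0.1+0.03+0.1<1/4$. ∎
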